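# A Short Proof of the Convergence of the Huang–Ye Algorithm for the log-optimal Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ye proved that their adaptive algorithm for the log-optimal portfolio converges almost surely. Their hypotheses are that the price relatives are i.i.d. and bounded away from zero and infinity, that distinct portfolios never have almost surely equal gains, and that the learning rates have infinite sum while some power of them is summable. This paper gives a short proof under the same hypotheses. Instead of the dynamical systems theory of stochastic approximation, it uses only the convergence of nonnegative supermartingales. The proof also identifies the limit: for almost every initial vector, the computed portfolios tend almost surely to the log-optimal one, as Huang and Ye conjectured.

**Keywords:** log-optimal portfolio, stochastic approximation, relative entropy, supermartingale.

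**AMS Subject Classification:** 62L20, 91G10, 60G42.

## §1. Introduction

Our aim is an elementary and self-contained proof of the main theorem of Huang and Ye [5, Theorem 2].

Consider a market of $m$ stocks whose daily price relatives are independent copies of a positive random vector $X=(X_1,\dots,X_m)$. A portfolio is a point of the simplex $\Delta=\{b: b_i\ge0,\ \sum_i b_i=1\}$. An investor who rebalances to $b$ every day has the growth rate

$$W(b)=\mathsf E\log(b\cdot X),\tag{1}$$

and a maximizer $b^*$ of $W$ on $\Delta$ is called log-optimal. Algorithm P of [5] searches for $b^*$ by writing $b_i=w_i^2$ and taking one stochastic gradient step in $w$ for each sample.

The convergence proof in [5], which is the only one we know, has three parts. It bounds $\|w\|$ by unrolling the recursion and estimating sums of products of learning rates. It shows that the mean differential equation has finitely many equilibria. It then applies three results of Benaïm [1] to control the noise and the limit set. This leaves open which equilibrium is reached [5, Remark 1].

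Direct arguments are known for related algorithms, and we borrow from them. Relative entropy is a classical tool for portfolio algorithms [2], [4], and Flåm [3] studies a related adaptive rule through replicator dynamics. A divergence from the target, combined with martingale convergence, is used for predictive recursion in [9] and for stochastic mirror descent in [10]. Those two proofs assume square-summable learning rates, whereas [5] allows, for example, $(t+1)^{-\alpha}$ for every $0<\alpha\le1$.

The closest precedent for our probabilistic step is due to Liu, Xie and Zhang [6]. For square-summable rates, they apply the Robbins–Siegmund argument [8] to the squared excess of a process over a threshold. Nguyen, Nguyen, Nguyen and Maguluri [7] use powers and a projection of the error to treat rates with a summable $p$th power. Their Theorem 2.1 requires monotone rates and a drift condition that forces a unique equilibrium, so it does not cover Algorithm P.

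In this paper, the bound on $\|w\|$ comes from a one-step induction. We then show that the relative entropy $D$ between $b^*$ and the current iterate has negative drift away from $b^*$. Finally, a single Taylor expansion of $(D-\varepsilon)_+^p$ produces a supermartingale, for all the learning rates allowed in [5]. No differential equation, count of equilibria or estimate of accumulated noise is needed.

Section 2 recalls the algorithm, section 3 proves the theorem, and section 4 applies it to the question left open in [5].

## §2. Algorithm description

Let $x(0),x(1),\dots$ be independent copies of $X$. We write $\mathsf E_t$ for conditional expectation given $x(0),\dots,x(t-1)$, and $\|\cdot\|$ for the Euclidean norm.

**Algorithm P** (run without its halting rule):

**Step 0** Choose $w^{(0)}\in\mathbb R^m\setminus\{0\}$.

**Step 1** For $t=0,1,\dots$, put $b_i^{(t)}=(w_i^{(t)})^2$ and

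$$w_i^{(t+1)}=\bigl(1+\eta(t)g_i(t)\bigr)w_i^{(t)},\qquad g_i(t)=\frac{x_i(t)}{b^{(t)}\cdot x(t)}-1,\qquad i=1,\dots,m.\tag{2}$$

The learning rates are deterministic and satisfy

$$\eta(t)>0,\qquad \sum_t\eta(t)=\infty,\qquad \sum_t\eta(t)^{1+q/2}<\infty\ \text{ for some }q\ge2.\tag{3}$$

In particular $\eta(t)\to0$. These are conditions (11) and (21) of [5].

The iterates are not normalized, so $b^{(t)}$ need not lie in $\Delta$. A step with $\eta(t)>1$ can even land on the origin, where (2) is undefined. We agree that the sequence then stays there. A step with $\eta(t)\le1$ cannot do this, because $g_i(t)>-1$.

## §3. Convergence analysis of Algorithm P

We use the two assumptions of [5]. The first bounds the price relatives.

**A1:** There are constants $0<A\le B<\infty$ such that $X\in[A,B]^m$ a.s.

**Lemma 1** Assume A1 and $0<\eta(t)\le\frac12$ for all $t$. Put $\kappa=B/A$, $\rho=\min\{\|w^{(0)}\|,1\}$ and $R=\max\{\|w^{(0)}\|,\kappa/\rho\}$. Then a.s. $\rho\le\|w^{(t)}\|\le R$ for all $t$.

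**Proof** One step of (2) reads $w'=(1-\eta)w+\eta v$, where $v_i=x_iw_i/(b\cdot x)$. With $r=\|w\|$ we have $w\cdot v=1$ and $\|v\|\le\kappa/r$. The Cauchy–Schwarz and weighted arithmetic–geometric mean inequalities give

$$\|w'\|\ge\frac{w\cdot w'}{r}=(1-\eta)r+\frac\eta r\ge r^{1-2\eta}\ge\min\{r,1\}.$$

The triangle inequality gives $\|w'\|\le\max\{r,\kappa/r\}$. Both bounds follow by induction. □

The second assumption makes the optimum unique.

**A2:** If $b,\bar b\in\Delta$ and $b\cdot X=\bar b\cdot X$ a.s., then $b=\bar b$.

Under A1, formula (1) defines a continuous function on all of $Q=[0,\infty)^m\setminus\{0\}$. Following [5], set

$$V(b)=\sum_i b_i-W(b),\qquad b\in Q.$$

**Lemma 2** Under A1 and A2, $W$ has a unique maximizer $b^*$ on $\Delta$, and $b^*$ is the unique minimizer of $V$ on $Q$.

**Proof** A maximizer exists by compactness. If there were two, their midpoint would be strictly better, by A2 and the strict concavity of the logarithm. For $s>0$ and $b\in\Delta$ we have $V(sb)=(s-\log s)-W(b)$, and $s-\log s$ is minimal only at $s=1$. □

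The next lemma deals with the noise. Its proof uses the one result that we quote, Doob's theorem that *a nonnegative supermartingale converges a.s. to a finite limit*.

**Lemma 3** Assume (3). Let $D_t\ge0$ be an adapted sequence with $D_0$ constant and $|D_{t+1}-D_t|\le C\eta(t)$ for some constant $C>0$. Suppose that for each $\varepsilon>0$ there are constants $c>0$ and $T$ such that

$$\mathsf E_t[D_{t+1}-D_t]\le-c\,\eta(t)\quad\text{on }\{D_t>\varepsilon\},\qquad t\ge T.\tag{4}$$

Then $D_t\to0$ a.s.

**Proof** Choose an integer $p\ge3$ with $\sum_t\eta(t)^p<\infty$. Fix $\varepsilon>0$ and put $u_t=(D_t-\varepsilon)_+$. For $t\ge T$, write $\eta=\eta(t)$ and apply Taylor's formula at $D_t$ to the $C^2$ function $z\mapsto(z-\varepsilon)_+^p$. The linear term vanishes unless $D_t>\varepsilon$, so (4) gives

$$\begin{aligned}\mathsf E_t u_{t+1}^p&\le u_t^p-pc\,\eta\,u_t^{p-1}+p^2C^2\eta^2(u_t+C\eta)^{p-2}\\&=u_t^p-c\,\eta\,u_t^{p-1}+\eta^pP(u_t/\eta),\end{aligned}$$

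where $P(z)=p^2C^2(z+C)^{p-2}-(p-1)c\,z^{p-1}$. This polynomial has negative leading coefficient, so $P\le L$ on $[0,\infty)$ for some constant $L>0$. Hence

$$M_t=u_t^p+c\sum_{k=T}^{t-1}\eta(k)u_k^{p-1}+L\sum_{k=t}^\infty\eta(k)^p,\qquad t\ge T,$$

is a nonnegative supermartingale, and it has a finite limit a.s. The middle term is nondecreasing and at most $M_t$, so it converges. Therefore $u_t$ converges too, and $\sum_k\eta(k)u_k^{p-1}<\infty$. Since $\sum_k\eta(k)=\infty$, the limit of $u_t$ is $0$. Thus $\limsup D_t\le\varepsilon$ a.s. Now take $\varepsilon=1,\frac12,\frac13,\dots$. □

We come to the main theorem. Its first assertion is Theorem 2 of [5].

**Theorem 1** Assume A1, A2 and (3). For every $w^{(0)}\ne0$, the sequence $w^{(t)}$ converges a.s.

Moreover, let $I=\{i:w_i^{(t)}\ne0\text{ for all }t\}$. Almost surely on $\{I\neq\emptyset\}$, the sequence $b^{(t)}$ tends to the unique maximizer of $W$ among the portfolios supported in $I$.

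**Proof** Fix $\tau$ such that $\eta(t)\le\frac12$ for $t\ge\tau$. From then on every factor $1+\eta(t)g_i(t)$ is at least $\frac12$. So no coordinate changes sign, and $I$ is the support of $w^{(\tau)}$. Condition on $w^{(\tau)}$, which is independent of $x(\tau),x(\tau+1),\dots$. If it is zero, there is nothing to prove. Otherwise restart the clock at $\tau$ and delete the stocks outside $I$, which preserves (2), (3), A1 and A2.

We may therefore assume that $\eta(t)\le\frac12$ and $b_i^{(t)}>0$ for all $i$ and $t$. As the signs are fixed, it suffices to prove $b^{(t)}\to b^*$ a.s. By Lemma 1, $|g_i(t)|\le\kappa/\rho^2$, and $b^{(t)}$ stays in the compact set $K=\{b\in Q:\rho^2\le\sum_ib_i\le R^2\}$.

Define the relative entropy

$$D(b)=\sum_i\Bigl(b_i-b_i^*-b_i^*\log\frac{b_i}{b_i^*}\Bigr),\qquad D_t=D(b^{(t)}),$$

where the logarithmic term is omitted if $b_i^*=0$. The $i$th summand vanishes at $b_i^*$ and increases strictly as $b_i$ moves away from $b_i^*$. So $D_t\ge0$, and it is enough to show $D_t\to0$. We check the hypotheses of Lemma 3, dropping $t$ from $b$, $x$, $g$ and $\eta$.

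One step multiplies $b_i$ by $(1+\eta g_i)^2$. Since $|\log(1+z)-z|\le z^2$ for $z\ge-\frac12$,

$$\begin{aligned}D_{t+1}-D_t&=\sum_i\bigl[b_i(2\eta g_i+\eta^2g_i^2)-2b_i^*\log(1+\eta g_i)\bigr]\\&=2\eta\,(b-b^*)\cdot g+e_t,\qquad |e_t|\le C_1\eta^2,\end{aligned}\tag{5}$$

with $C_1=(R^2+2)\kappa^2/\rho^4$. As $b$ and $g$ are bounded, $|D_{t+1}-D_t|\le C\eta$ for a constant $C$. Next, the inequality $z-1\ge\log z$ gives

$$(b-b^*)\cdot g=1-\sum_ib_i-\Bigl(\frac{b^*\cdot x}{b\cdot x}-1\Bigr)\le1-\sum_ib_i-\log\frac{b^*\cdot x}{b\cdot x}.$$

The right side has conditional expectation $V(b^*)-V(b)$. By (5),

$$\mathsf E_t[D_{t+1}-D_t]\le-2\eta\,\bigl(V(b)-V(b^*)\bigr)+C_1\eta^2.\tag{6}$$

Let $\varepsilon>0$. Since $D$ is continuous at $b^*$, we have $D\le\varepsilon$ on some open neighbourhood $U$ of $b^*$ in $Q$. By Lemma 2 there is $c>0$ such that $V-V(b^*)\ge c$ on the compact set $K\setminus U$. Choose $T$ with $C_1\eta(t)\le c$ for $t\ge T$. Then (6) implies (4), and Lemma 3 gives $D_t\to0$ a.s. □

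**Remark 1** In [5], $V$ itself is the Lyapunov function. Its first-order drift vanishes at the best portfolio of every face of $\Delta$, so all these equilibria have to be considered. By (6), the first-order drift of $D$ is at most $-2\eta\,(V-V(b^*))$, which vanishes only at $b^*$.

## §4. Applications

Remark 1 of [5] conjectures that the algorithm finds the log-optimal portfolio of the whole market from almost every initial vector. By Theorem 1, we need only check that no coordinate ever becomes zero.

**Corollary 1** Assume A1, A2 and (3).

(i) If $\eta(t)\le1$ for all $t$ and no coordinate of $w^{(0)}$ is zero, then $b^{(t)}\to b^*$ a.s.

(ii) Without the bound $\eta(t)\le1$, the same conclusion holds for Lebesgue-almost every $w^{(0)}\in\mathbb R^m$.

**Proof** (i) All the factors in (2) are positive, so $I=\{1,\dots,m\}$.

(ii) Fix a sequence of samples in $[A,B]^m$. On the set of initial vectors for which $w^{(0)},\dots,w^{(t-1)}$ are nonzero, $w_i^{(t)}$ is a quotient of polynomials in $w^{(0)}$ with nonvanishing denominator. Call its numerator $N_{i,t}$.

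On the $i$th coordinate axis, a step of (2) is the map $z\mapsto(1-\eta)z+\eta/z$, under which each value has at most two preimages. Hence all but finitely many initial points on that axis stay nonzero through time $t$. So $N_{i,t}$ is not the zero polynomial, and its zero set is Lebesgue-null.

If some coordinate ever vanishes, looking at the first such time shows that $w^{(0)}$ lies in one of these countably many null sets. By Fubini's theorem, for almost every $w^{(0)}$ we have $I=\{1,\dots,m\}$ a.s. □

The experiment in [5, §4] uses $\eta(t)=1000/(1000+t)$ and samples uniformly from finitely many positive vectors. There A1 and (3) hold and $\eta(t)\le1$, while A2 holds if the data vectors span $\mathbb R^m$. In that case, from any initial vector without zero coordinates, $b^{(t)}$ converges a.s. to the best constant rebalanced portfolio for the data.
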